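# Protecting Character Strings from Mastermind Queries via Approximate Scores, with a Time Lower Bound from Learning Parity with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A querier, Bob, who sees exact sequence-alignment scores can quickly learn a private string, $Q$, of length $N$. We ask whether its owner, Alice, can prevent this by answering approximately, when she must answer every query and does not know what Bob already knows.

We show that she can. For a fixed alphabet and fixed $\varepsilon>0$, an Alice who remembers earlier queries can answer any $T\ge2$ adaptive edit-distance queries within a factor $1\pm\varepsilon$ while leaking only $N^{o(1)}\log T$ bits. She needs time $\exp(N^{O(\log\log\log N/\log\log N)})$ per query.

We also show that, for small $\varepsilon$, she cannot do this in polynomial time, assuming that learning parity with small constant noise is quasi-polynomially hard. There is an absolute constant $\tau>0$ such that, for every $\gamma>0$ and infinitely many $N$, Bob can construct a population of $2^{N^{1-\gamma}}$ binary strings, unknown to Alice, and identify a random member with $N^2$ queries against every polynomial-time Alice whose errors are at most $\tau N$. Under subexponential hardness, the attack succeeds even against time $\exp(N^{c/\log\log N})$, for some $c>0$ depending on $\gamma$. Both results are asymptotic, and their constants are far from practical.

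## 1 Introduction

In *Mastermind*, one player hides a string and the other tries to name it from the scores given to a series of guesses. Goodrich [10] observed that a service comparing a private genome with strings chosen by a client is playing this game, however well each comparison is encrypted. He showed that $(N+1)K$ sequence-alignment scores reveal any string of length $N$ over $K$ colors. He concluded that a defense should consider all the comparisons together, and he asked for efficient privacy-preserving schemes for sequence-alignment queries to genomic databases.

We study this question for schemes that report an approximate score for an individual string. Let $a(Q,V)$ be the length of a longest common subsequence (LCS) of the hidden string, $Q$, and a guess, $V$. Throughout, $d(Q,V)$ may be either of two distances:

- The *insertion-deletion distance*, $|Q|+|V|-2a(Q,V)$, which is equivalent to the LCS score when $|Q|$ is public.
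- The *Levenshtein distance*, which also allows substitutions at unit cost.

Both satisfy
$$|Q|-a(Q,V)\ \le\ d(Q,V)-|V|+|Q|\ \le\ 2\,(|Q|-a(Q,V)).\tag{1}$$

### 1.1 Previous Related Work

Hu *et al.* [13] and a recent preprint [25] give further attacks using exact edit distances. Kerschbaum *et al.* [14] mitigate Goodrich's attack by refusing queries that resemble earlier ones. They note that this gives no provable guarantee against inference.

A general defense from differential privacy is to maintain a public predictor and correct it only when it errs [11]. This is efficient for black-peg scores, which are linear in the indicator vector of $Q$. For edit distance, the difficulty is to find a predictor that rarely errs. We obtain one by applying weighted majority [15] to short randomized summaries of $Q$. The link between one-way communication and mistake bounds is due to Feldman and Xiao [9].

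Our summaries use the tree sampling of Andoni *et al.* [3] and the observation of Mao and Rubinstein [17] that an alignment is nearly straight at most scales. They also use optimistic exponential weights [20, 22] and randomized multilevel estimation [21]. An almost-linear-time approximation scheme for edit distance has been announced [19]. Its methods may overlap with Section 4, and we claim no priority for the sampling technique.

Dwork *et al.* [8] showed that cryptography can make privacy computationally hard. Hardt and Ullman [12] and Steinke and Ullman [23] attack efficient mechanisms using encrypted fingerprinting codes [24], and Section 3 follows their plan. Their queries are circuits, whereas Bob can only submit a binary string for alignment. To bridge this gap we use the sum-check protocol [16] in its two-party form [1], composed with itself in the spirit of [4]. Proof systems were encoded in LCS instances in [2, 6]. Our attack needs a gap that is a constant fraction of the string length, over two colors.

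### 1.2 Attack Scenario

Alice holds a string $Q$ of length at most $N$ over $K\ge2$ colors. Bob chooses guesses $V_1,\ldots,V_T$ adaptively, and Alice must answer each with an estimate of $d(Q,V_i)$. Alice, or a secure computation acting for her, sees the guesses and may keep state. Colluding queriers count as a single Bob.

We say that Alice *leaks at most $B$ bits* if, for every distribution of $Q$ and every Bob, however powerful,
$$\Pr[\text{Bob names }Q]\ \le\ 2^B\max_x\Pr[Q=x].$$
The distribution represents Bob's prior knowledge, such as the genomes of Alice's relatives. Alice's strategy may not depend on it.

Our negative result assumes the hardness of *learning parity with noise* (LPN). An LPN sample for a uniform secret $k\in\mathbb F_2^\lambda$ is a pair $(r,\langle r,k\rangle+\nu)$, where $r$ is uniform and the bit $\nu$ is $1$ with probability $\tau$. We call LPN *$s(\lambda)$-hard* if, for large $\lambda$, no circuit of size $s(\lambda)$ distinguishes a sequence of such samples from uniform bits with advantage $1/s(\lambda)$. For constant $\tau$, the best known algorithms take time $2^{O(\lambda/\log\lambda)}$ [5].

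### 1.3 Our Results

We prove two results, stated here for a fixed alphabet.

- If LPN with a small constant noise rate is $\lambda^{\log\lambda}$-hard, then no polynomial-time Alice with errors at most $\tau N$ is safe. On a specially constructed population unknown to her, $N^2$ queries identify $Q$ among $2^{N^{1-\gamma}}$ equally likely strings (Theorem 1).
- Unconditionally, for each fixed $\varepsilon>0$, an Alice with time $\exp(N^{o(1)})$ per query can answer within a factor $1\pm\varepsilon$ and leak $N^{o(1)}\log T$ bits (Theorem 2). On the same population, Bob then needs $2^{N^{1-\gamma-o(1)}}$ queries.

Suppose that LPN is $2^{\lambda^{\Omega(1)}}$-hard and that $\varepsilon$ is a sufficiently small constant. Then the two results place the time needed to defeat the Mastermind attack between
$$\exp\!\big(N^{\Omega(1/\log\log N)}\big)\quad\text{and}\quad\exp\!\big(N^{O(\log\log\log N/\log\log N)}\big),$$
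where the lower bound holds for infinitely many $N$.

Sections 2 and 3 give the attack. Sections 4 and 5 give the defense and can be read independently.

## 2 Counting Parities with Sequence-Alignment Scores

We first show that one rough alignment score can test many hidden parities at once. Logarithms are base 2. Fix $w=2^{512}$ and $\tau=2^{-530}$.

**Lemma 1.** *Let $m>w$ and $\log n\le\log^2m$. There are binary strings $Q(x_1,\ldots,x_n)$ and $V(y_1,\ldots,y_n)$, for $x_i,y_i\in\mathbb F_2^m$, with the following properties.*

1. *The length of $Q$ is $N=nL'$, where $L'$ depends only on $m$ and $m\le L'\le m^{O(\log\log m)}$. Also $|V|\le2N$, and both strings are computable in time $N^{O(1)}$.*
2. *Let $z$ be the number of indices $i$ with $\langle x_i,y_i\rangle=1$. From $V$ and any number within $2\tau N$ of $d(Q,V)$, one can efficiently compute a bit that is $0$ if $z\le3\tau n$ and is $1$ if $z\ge n/40$.*

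The proof occupies the rest of this section.

### 2.1 A Game with a Constant-Size Ending

Two players, Left and Right, each hold an input, and a prover sees everything that has happened so far. In round $i$, Left receives $\alpha_i\in\mathbb Z_{q_i}$ and Right receives $\beta_i\in\mathbb Z_{q_i}$. There are two kinds of rounds.

- In a *coin round*, $\alpha_i$ is uniformly random, and the prover then picks $\beta_i$.
- In a *message round*, the prover picks both values. The *message* is $\beta_i-\alpha_i$.

At the end, each player outputs a subset of $\{1,\ldots,w\}$, determined by its own input and received values. The prover wins if the subsets are disjoint. The *value* of a history is his best winning probability from that point. He *wins by shifts* if there are shifts $s_i$, each depending only on the inputs and earlier rounds, such that he wins whenever $\beta_i=\alpha_i+s_i$ for all $i$, whatever the $\alpha_i$ are.

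Let $\ell=\lceil\log m\rceil$. Left holds $x\in\mathbb F_2^m$, Right holds $y\in\mathbb F_2^m$, and each also holds an $\ell^2$-bit label. Call the inputs *good* if the labels agree and $\langle x,y\rangle=0$.

**Lemma 2.** *There is such a game with $O(\ell)$ rounds and $2\le q_i\le8\ell^6$, in which the prover wins by shifts on good inputs and all other inputs have value at most $1/2$. Left's output always has the same size.*

**Proof:** The game runs in stages. Each stage replaces a claim about two 0-1 vectors by the claim that two much shorter vectors have disjoint supports. In a given stage, pad the current vectors $x,y$ to length $2^\ell$, with $\ell$ as small as possible, and index them by $j\in\{0,1\}^\ell$. Take a field $\mathbb F$ of characteristic 2 with $\ell^2\le|\mathbb F|<2\ell^2$.

In the first stage, put $c_j=1$. In later stages, $\ell$ coin rounds give Left a point $\xi\in\mathbb F^\ell$, and we put $c_j=\prod_i\xi_i^{j_i}$. In both cases we test whether
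$$\sum_jc_jx_jy_j=0 .$$
In the first stage this says that $\langle x,y\rangle=0$. In later stages it always holds for disjoint supports. For intersecting supports it holds with probability at most $\ell/|\mathbb F|$, because the sum is a nonzero polynomial in $\xi$ of degree at most $\ell$.

Left knows the multilinear extension $f$ of $(c_jx_j)$, and Right knows the multilinear extension $g$ of $(y_j)$. For $i=1,\ldots,\ell$, a message round of size $|\mathbb F|^3$ names a polynomial $h_i$ of degree at most 2. A coin round then gives $t_i\in\mathbb F$ to Left and $t_i'$ to Right. The *checks* are $t_i=t_i'$ for every $i$, together with
$$h_1(0)+h_1(1)=0,\qquad h_{i+1}(0)+h_{i+1}(1)=h_i(t_i)\ \ (i<\ell),\qquad h_\ell(t_\ell)=f(t)g(t').$$
The first stage also checks each bit of the labels for equality.

This is the sum-check protocol. If the claim is true, the prover passes every check by using shift zero in coin rounds and naming the true partial sums of $fg$. If the sum is nonzero, he passes only if some false $h_i$ agrees with the true one at $t_i$. This has probability at most $2\ell/|\mathbb F|$. So a false claim survives the stage with probability at most $3/\ell$.

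Each check depends on Right's data and on a datum of Left's with at most $|\mathbb F|^7$ possible values. For each check, Left writes the unit vector of its datum, and Right writes the indicator vector of the data that would fail. The concatenated vectors have disjoint supports exactly when all checks pass. Their length is at most $(\ell+1)^2|\mathbb F|^7\le\ell^{18}$.

We repeat until the length is at most $w$. Every stage has $\ell>512$, and $\ell$ at least halves from one stage to the next. Hence there are $O(\log m)$ rounds, and the total error is at most $6/512$. Left's final vector has exactly one 1 for each check of the last stage. ∎

### 2.2 From Games to Strings

Let the game have $r$ rounds, and put $J=(4r+4)/\tau$. We build strings whose letters are subsets of $\{1,\ldots,w\}$. Let $X_{\alpha_1\ldots\alpha_r}$ be the single letter that Left outputs, and define
$$X_{\alpha_1\ldots\alpha_{i-1}}=\big(X_{\alpha_1\ldots\alpha_{i-1},0}\,X_{\alpha_1\ldots\alpha_{i-1},1}\cdots X_{\alpha_1\ldots\alpha_{i-1},q_i-1}\big)^J .$$
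Define blocks $Y_{\beta_1\ldots\beta_i}$ for Right in the same way. A block of depth $i$ has length $L_i$, where $L_r=1$ and $L_{i-1}=Jq_iL_i$. The root blocks have length $L=L_0$, and $m\le L\le m^{O(\log\log m)}$.

Let $M(X,Y)$ be the size of a largest order-preserving matching between the letters of $X$ and $Y$ in which matched letters are disjoint sets.

Suppose the prover wins by shifts. At each depth, align each sub-block of Left with the sub-block of Right that is $s_i$ places later. This loses at most a $1/J$ fraction per depth, so the root blocks have a matching of size at least $(1-r/J)L$.

For the converse, let $h$ be any history of $i$ rounds, with value $v(h)$. Let $X'$ and $Y'$ be substrings of its two blocks. We claim that
$$M(X',Y')\le v(h)|X'|+\frac{2(r-i)}J\,(|X'|+|Y'|)+\frac{2L_i}J.\tag{2}$$

This is clear for $i=r$. For $i<r$, group the matched pairs according to the pair of sub-blocks containing them. The groups occupy disjoint substrings on both sides, and there are at most $(|X'|+|Y'|)/L_{i+1}+3$ of them. Apply (2) inductively to each group.

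To sum the first terms, give each letter in a sub-block of index $\alpha$ the weight $\max_\beta v(h,\alpha,\beta)$. These weights lie in $[0,1]$ and have period $L_i/J$. Their mean is at most $v(h)$ in either kind of round. So the first terms total at most $v(h)|X'|+L_i/J$. The third terms total at most $2(|X'|+|Y'|)/J+6L_{i+1}/J$. Since $6L_{i+1}\le L_i$, this proves (2).

Now let $X$ concatenate Left's root blocks for $x_1,\ldots,x_n$, with $n$ distinct labels. Let $Y$ concatenate Right's root blocks for $y_1,\ldots,y_n$, with the same labels. If $\langle x_i,y_i\rangle=1$, then block $i$ of $X$ has value at most $1/2$ against every block of $Y$. A matching uses at most $2n$ pairs of root blocks, so (2) gives $M(X,Y)\le L(n-z/2)+\tau nL$. Combining this with the matchings of the $n-z$ good pairs, we find that $U=nL-M(X,Y)$ satisfies
$$L(z/2-\tau n)\le U\le L(z+\tau n).\tag{3}$$

### 2.3 Reducing to Two Colors

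For a set $A\subseteq\{1,\ldots,w\}$, define the binary word
$$E(A)=11\;0\,1^{[1\in A]}\;0\,1^{[2\in A]}\cdots0\,1^{[w\in A]}\;0 .$$
Form $Q$ by replacing each letter $A$ of $X$ with $E(A)$. Form $V$ by replacing each letter of $Y$ with the word of its complement. Every word has $w+1$ zeros and length between $w+3$ and $2w+3$. All words of $Q$ have equal length. This gives the first part of Lemma 1.

Put $\Delta=|Q|-a(Q,V)$. If two letters are disjoint, the word in $Q$ is a subsequence of the word in $V$. Hence $\Delta\le(2w+3)U$.

For a lower bound, fix a longest common subsequence. Call a word of $Q$ *intact* if all its symbols are matched and no unmatched zero of $V$ lies between the partners of its first and last symbols. The two strings have equally many zeros, so $V$ has at most $\Delta$ unmatched zeros. Thus at most $2\Delta$ words are not intact.

The leading $11$ of an intact word is matched within one run of ones, which must be the leading $11$ of a word of $V$. Its zeros are then matched to that word's zeros, and its other ones fall in the corresponding gaps. So the two underlying letters are disjoint. Therefore at most $M(X,Y)$ words are intact, and $\Delta\ge U/2$.

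By (1) and (3), the quantity $d(Q,V)-|V|+N$ is at least $nL/200$ when $z\ge n/40$. It is at most $8(2w+3)\tau nL\le nL/1000$ when $z\le3\tau n$. Since $2\tau N\le nL/1000$, comparing its estimate with $nL/400$ gives the required bit. This proves Lemma 1. ∎

## 3 The Mastermind Attack on Efficient Defenders

In this attack, Bob knows two parent strings, and $Q$ inherits each of its blocks from one of them. Each parental block encodes a key. Alice holds only the keys she inherited, so her replies can correlate only with bits encrypted under those keys.

Fix $\gamma>0$ and a large $\lambda$. Apply Lemma 1 with $m=2(\lambda+1)$ and $n=(L')^{\lceil1/\gamma\rceil}$. Then $\lambda\le N\le\lambda^{O(\log\log\lambda)}$ and $n/2\ge N^{1-\gamma}$.

Bob draws independent uniform keys $k_{i,c}\in\mathbb F_2^\lambda$, for $1\le i\le n$ and $c\in\{0,1\}$, and sets
$$x_{i,0}=(k_{i,0},1,0^{\lambda+1}),\qquad x_{i,1}=(0^{\lambda+1},k_{i,1},1).$$
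For $u\in\{0,1\}^n$, let $Q_u=Q(x_{1,u_1},\ldots,x_{n,u_n})$. By the Gilbert–Varshamov bound, there is a binary linear code of length $n$, dimension at least $n/2$, and distance greater than $n/10$. The *population* consists of the strings $Q_u$ for codewords $u$.

These strings are distinct. Indeed, for codewords $u\ne u'$, suitable vectors $y_i$ give $z=0$ for $u$ and $z>n/10$ for $u'$, and Lemma 1 separates the two cases.

Let $T=\lceil400n^2\ln n/\tau^2\rceil$, which is at most $N^2$, and let $\Theta=\sqrt{6T\ln n}/\tau$. Bob keeps a tally $S_{i,c}$ for each key, initially zero. All positions start *unsolved*. He repeats the following round at most $T$ times, stopping once at most $n/10$ positions are unsolved.

1. Choose $p$ uniformly from an evenly spaced dyadic grid in $[\tau,1/2]$, with spacing about $n^{-3}$.
2. For each unsolved $i$ and each $c$, draw an independent bit $e_{i,c}$ that is $1$ with probability $p$. Draw a fresh LPN sample for $k_{i,c}$, and add $e_{i,c}$ to its last bit. Let $y_i$ concatenate the two modified samples. For solved $i$, let $y_i=0$.
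3. Guess $V(y_1,\ldots,y_n)$, and convert Alice's reply to a bit $g$ by Lemma 1.
4. For each unsolved $i$ and each $c$, add $g\,(e_{i,c}-p)/(p(1-p))$ to $S_{i,c}$. If some $S_{i,c}$ reaches $\Theta$, declare $i$ solved with value $c$.

He then recovers the codeword from the solved positions by linear algebra.

For the analysis, fix $u$. Suppose for now that Alice's replies are always within $2\tau N$ of the truth.

**Bob finishes.** Condition on the keys and on everything before a round, including Alice's state. Let $\varphi(p)$ be the probability that $g=1$ given $p$. The guess depends on $p$ only through the bits $e_{i,c}$, so differentiating their product distribution gives
$$\varphi'(p)=\mathbb E\Big[\,g\sum_{i\text{ unsolved}}\ \sum_c\frac{e_{i,c}-p}{p(1-p)}\ \Big|\ p\Big].$$
This is the expected increase in the sum of all tallies.

At an unsolved position, $\langle x_{i,u_i},y_i\rangle$ is $e_{i,u_i}$ plus an LPN noise bit. It is uniform when $p=1/2$, and it is $1$ with probability at most $2\tau$ when $p=\tau$. More than $n/10$ positions are unsolved. So Lemma 1 and Chernoff's bound give $\varphi(1/2)-\varphi(\tau)\ge1-o(1)$.

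The mean of $\varphi'$ over $[\tau,1/2]$ is therefore at least $2-o(1)$. Since $|\varphi''|=O(n^2)$, its mean over the grid is at least $1$. The increase in one round has second moment at most $4n/\tau$.

Apply Chebyshev's inequality to the martingale of centered increases. With probability $1-o(1)$, either Bob finishes or the tallies total at least $T/2$ after $T$ rounds. The latter is impossible, because no tally exceeds $\Theta+1/\tau$ and $2n(\Theta+1/\tau)<T/2$.

**Bob is right.** Fix $i$ and let $c=1-u_i$. The string $Q_u$ does not depend on $k_{i,c}$. So a circuit given $T$ samples for this key can draw the other keys, run the whole interaction, and report whether $S_{i,c}$ reaches $\Theta$. Its size is Alice's size plus $N^{O(1)}$.

If the samples are replaced by uniform bits, they hide $e_{i,c}$ perfectly. Then $g$ is independent of $e_{i,c}$, given $p$ and the past. Hence $S_{i,c}$ is a martingale with steps of size at most $1/\tau$. By Azuma's maximal inequality, it reaches $\Theta$ with probability at most $\exp(-\Theta^2\tau^2/(2T))=n^{-3}$.

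If LPN is $s$-hard and this circuit has size at most $s$, the probability with real samples is at most $n^{-3}+1/s$. For $s\ge N^2$, a union bound shows that all solved positions are correct with probability $1-o(1)$.

Finally, suppose Alice is accurate only with probability $1-\delta$. Apply the analysis to the strategy that computes $d(Q,V)$ exactly and replaces her inaccurate replies. It has size only $N^{O(1)}$ larger, and its interaction differs from hers with probability at most $\delta$. We have proved the following.

**Theorem 1.** *There are absolute constants $\tau>0$ and $C$ with the following property. Suppose LPN with noise rate $\tau$ is $s(\lambda)$-hard, and fix $\gamma>0$. For each large $\lambda$ there is a length $N$, with $\lambda\le N\le\lambda^{O(\log\log\lambda)}$, and a polynomial-size Bob who privately draws a population of at least $2^{N^{1-\gamma}}$ binary strings of length $N$, such that the following holds.*

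*Let Alice be any randomized, stateful strategy of total circuit size at most $s(\lambda)-N^C$, chosen independently of the population. Give her a uniformly random member, $Q$. Suppose that, with probability at least $1-\delta$, all her replies are within $\tau N$ of $d(Q,V_i)$. Then Bob names $Q$ with probability at least $1-\delta-o(1)$, using at most $N^2$ guesses of length at most $2N$. The same holds if she estimates $a(Q,V_i)$ instead.*

Taking $s=\lambda^{\log\lambda}$ covers every polynomial-time Alice. Since $\lambda\ge N^{\Omega(1/\log\log N)}$, taking $s=2^{\lambda^{\Omega(1)}}$ covers time $\exp(N^{c/\log\log N})$ for some $c>0$. All distances in the attack are at most $3N$, so the theorem also covers relative error $\tau/3$.

## 4 Exploiting a Reference String

Goodrich's attacker uses a reference string to speed up his search. We use one for the defense. Suppose $d(Q,R)\le D\le N$, where $R$ and $D$ are public. We construct a short randomized summary of $Q$ from which $d(Q,V)$ can be estimated for any one $V$. The case $D=0$ needs no summary, so assume $D\ge1$.

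Edit distance is a minimum, over ways of cutting $V$, of a sum over pieces of $Q$. A sum can be estimated by sampling, but minimizing over many cuts overfits the sample. We therefore work in passes, and choose the cuts in each pass using the earlier passes.

### 4.1 Tables of Estimates

Fix $0<\varepsilon<1$. Let $b$ be the least integer that is at least $1/\varepsilon$, is at least a large absolute constant, and satisfies $b^{b^{33}}\ge D$. Set
$$H=\lceil\log_bD\rceil\le b^{33},\quad P=b^{32},\quad\eta=b^{-37},\quad\delta=b^{-11},\quad\zeta=b^6,\quad\omega=17b\delta,\quad\theta=1-2\zeta\omega.$$

Using an optimal alignment, split $Q$ and $R$ into $b^H$ corresponding pieces, possibly empty, each pair at distance at most 1. These are the leaves of a complete $b$-ary tree. A node $v$ of height $h$ has strings $Q_v,R_v$ and weight $W=b^h$.

A *state* is a pair $s=(p,q)$ with $0\le p\le q\le|V|$. It represents the substring $V_s=V[p+1..q]$. At $v$, define
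$$|s-s'|_v=\frac{|p-p'|+|q-q'|}W,$$
$$F_v(s)=\frac{d(Q_v,V_s)}W,\qquad\rho_v(s)=\frac{d(R_v,V_s)}W,\qquad\sigma_v(s)=\frac{|V_s|-|R_v|}W.$$
These three tables are 1-Lipschitz. They satisfy $|F_v-\rho_v|\le1$ and $|\sigma_v|\le F_v+1$.

A *cut* $C$ of $s$ is a sequence $p=p_0\le\cdots\le p_b=q$. It gives child $j$ the state $C_j=(p_{j-1},p_j)$. For tables $u_j$ at the children, write $u[C]=\frac1b\sum_ju_j(C_j)$. Then $F_v(s)=\min_CF[C]$, and $\sigma_v(s)=\sigma[C]$ for every cut.

A state or cut is *on the grid* if all its coordinates are multiples of $\lceil\eta W\rceil$. For a grid state $s$, define two sets of cuts.

- $\mathcal A(s)$ contains the grid cuts with $|\sigma_j(C_j)|\le b^3+2$ for all $j$.
- $\mathcal S(s)$ contains the *straight* members of $\mathcal A(s)$, those with $|\sigma_j(C_j)-\sigma_v(s)|\le2\delta$ for all $j$.

Each coordinate of a cut in $\mathcal A(s)$ has $b^{O(1)}$ possible values. Hence $|\mathcal A(s)|\le b^{O(b)}$, and these cuts involve only $b^{O(1)}$ child states.

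Given tables $u_j^0,\ldots,u_j^t$ at the children, define a distribution on $\mathcal S(s)$ by
$$\mu_s^t(C)\ \propto\ \exp\!\big(-\zeta\,(u^1[C]+\cdots+u^{t-1}[C]+\theta\,u^{t-1}[C])\big),$$
and put
$$A^t(s)=\min_{C\in\mathcal A(s)}u^{t-1}[C],\qquad B^t(s)=\sum_{C\in\mathcal S(s)}\mu_s^t(C)\,u^t[C].$$
An empty set of cuts gives the value $+\infty$. Finally, let
$$\Phi_v^t(s)=\min\Big\{\rho_v(s)+1,\ \ \min_{t',s'}\big(\min\{A^{t'}(s'),B^{t'}(s')\}+2|s-s'|_v\big)\Big\},$$
where $1\le t'\le t$ and $s'$ ranges over the $b^{O(1)}$ grid states with $|s-s'|_v\le3$.

Call a family of tables $u_v^t$, for $0\le t\le P$, *valid* if $u_v^0=\rho_v+1$ at every node and, for $t\ge1$, we have $u_v^t=F_v$ at leaves and $|u_v^t-\Phi_v^t|\le\eta$ elsewhere.

### 4.2 Accuracy of Valid Tables

For a valid family, induction on the height gives $u_v^t\ge F_v-h\eta$. It follows that a term with $|s-s'|_v>3$ would be at least $F_v(s)+2\ge\rho_v(s)+1$. So dropping that restriction does not change $\Phi_v^t$, and $\Phi_v^t$ is 2-Lipschitz. It is also nonincreasing in $t$. Thus
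$$|u_v^t-\rho_v|\le2,\qquad|u_v^t(s)-u_v^t(s')|\le2|s-s'|_v+2\eta,\qquad u_v^t\le u_v^{t-1}+2\eta.\tag{4}$$

Two straight cuts of the same state have $|C_j-C_j'|_j\le8b\delta$. Hence $u^t[C]$ varies by at most $\omega$ over $\mathcal S(s)$. These facts use only validity within the relevant subtrees.

**Lemma 3.** *For a valid family and every $C\in\mathcal S(s)$, we have $\sum_{t=1}^P(B^t(s)-u^t[C])\le O(b^{-4})$.*

**Proof:** View $\ell^t=u^t[\cdot]$ as a function on $\mathcal S=\mathcal S(s)$, and write $\mathbb E_t$ for expectation under $\mu_s^t$. Define
$$G(y)=-\frac1\zeta\ln\Big(\frac1{|\mathcal S|}\sum_{C'\in\mathcal S}e^{-\zeta y(C')}\Big),\qquad z_t=\ell^1+\cdots+\ell^t-(1-\theta)\ell^t .$$
Put $y_t=z_{t-1}+\ell^{t-1}$ and $\Delta=\ell^{t-1}-\ell^t$. Then $\mu_s^t\propto e^{-\zeta y_t}$ and $z_t=y_t-\theta\Delta$. Jensen's inequality gives
$$G(z_{t-1})\le G(y_t)-\mathbb E_t\ell^{t-1}.$$

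Write $\Delta=c+x$, where $c=\min\Delta\ge-2\eta$ and $0\le x\le2\omega$. The inequality $e^y\le1+y+y^2$ on $[0,1]$ gives $e^{\zeta\theta x}\le1+\zeta x$. Therefore
$$G(z_t)=G(y_t)-\tfrac1\zeta\ln\mathbb E_te^{\zeta\theta\Delta}\ \ge\ G(y_t)-\mathbb E_t\Delta-2\eta(1-\theta).$$
Subtracting, we get $B^t(s)\le G(z_t)-G(z_{t-1})+2\eta(1-\theta)$.

Now sum over $t$. We have $G(z_P)\le z_P(C)+\ln|\mathcal S|/\zeta$ and $G(z_0)\ge-(1-\theta)(\ell^0(C)+\omega)$. So the sum in the lemma is at most
$$\frac{\ln|\mathcal S|}\zeta+2\zeta\omega\,\big(\ell^0(C)-\ell^P(C)+\omega+2\eta P\big)=O(b^{-4}).\qquad∎$$

**Lemma 4.** *For a valid family, let $\bar u_v=\frac1P\sum_{t=1}^Pu_v^t$. At the root, in state $(0,|V|)$, we have $|\bar u-F|\le3F/b^2+O(b^{-3})$.*

**Proof:** The lower bound on $\bar u$ follows from $H\eta\le b^{-4}$.

For the upper bound, assign states $s_v$ from the root downward using optimal cuts. Put $E_v=\bar u_v(s_v)-F_v(s_v)$. This is zero at leaves and at most 3 everywhere. Call $v$ *heavy* if $F_v(s_v)>b^2$. Call it *bent* if $|\sigma_j(s_j)-\sigma_v(s_v)|>\delta$ for some child $j$.

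Let $v$ be internal and not heavy, so that $|\sigma_j(s_j)|\le b^3+1$ for its children. Round its optimal cut down to the grid, obtaining a cut $C$ of a state $s'$. This moves $s_v$ by at most $2\eta$ and each child state by at most $2b\eta$. Hence $C\in\mathcal A(s')$, and $C\in\mathcal S(s')$ if $v$ is not bent.

If $v$ is bent, use $A^t(s')\le u^{t-1}[C]$, whose average over $t$ is at most $\bar u[C]+3/P$. Otherwise use Lemma 3. By (4), the rounding costs $O(b\eta)$. So
$$E_v\le\frac1b\sum_jE_j+O(b^{-36})+\frac3P\,[v\text{ is bent}].\tag{5}$$

If the root is heavy, the lemma is immediate. Otherwise, walk from the root to uniformly random children, stopping at a leaf or a heavy node. Along this walk $F_v(s_v)$ is a nonnegative martingale, so we stop at a heavy node with probability at most $F/b^2$.

Likewise, $\sigma_v(s_v)$ is a martingale bounded in absolute value by $b^3+1$. Each step from a bent node has conditional variance at least $\delta^2/b$. The expected number of such steps is therefore at most $(b^3+1)^2b/\delta^2=O(b^{29})$. Summing (5) along the walk bounds the error at the root by
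$$3F/b^2+O(Hb^{-36})+O(b^{29}/P)=3F/b^2+O(b^{-3}).\qquad∎$$

### 4.3 Sampling the Tables

Let $\kappa=\lceil\log b\rceil$. For a random table $X$, define the norm
$$\|X\|=\sup_\nu\big(\mathbb E\,\|X\|_{L^\kappa(\nu)}^2\big)^{1/2},$$
where $\nu$ ranges over probability distributions on its entries. This norm bounds the root mean square of every entry. We use two further properties.

(i) The mean $\bar X$ of $n$ independent copies of $X$ satisfies $\|\bar X-\mathbb EX\|\le\sqrt{\kappa/n}\,\|X-\mathbb EX\|$. This follows from the inequality $\mathbb E\|\sum X_i\|_{L^\kappa}^2\le(\kappa-1)\sum\mathbb E\|X_i\|_{L^\kappa}^2$ for independent mean-zero vectors and $\kappa\ge2$ [7].

(ii) Suppose that always $|Y(s)|\le\max_{s'\in J(s)}|X(s')|$, for fixed sets $J(s)$ of size at most $k=b^{O(1)}$. Then $\|Y\|\le k^{1/\kappa}\|X\|=O(\|X\|)$. To see this, bound the largest $\kappa$-th power by $k$ times the average over $J(s)$.

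We construct random tables $X_v^t$ whose expectations $u_v^t$ form a valid family and which satisfy $\|X_v^t-u_v^t\|\le1$. Each is computable from public coins, the strings $R_v$ and $V$, and a summary that does not depend on $V$.

For $t=0$ no summary is needed. At a leaf, the summary records the at most one edit from $R_v$ to $Q_v$. At an internal node it records how $R_v$ is split among the children, which determines the tables $\rho_j$. It also contains the summaries needed by the following steps. Here $m=2^I$ is a sufficiently large power of two with $m=b^{O(1)}$.

**Step 1: Estimate the earlier passes.** For each child $j$ and each $t'<t$, average $m$ independent copies of $X_j^{t'}$. Use these averages in place of $u_j^{t'}$ to compute every ingredient of $\Phi_v^t$ except $B^t$. This includes an estimate $\hat\mu_s$ of $\mu_s^t$. Round all the distributions to rationals with a common denominator and $\ell_1$ error at most $1/m$. Let $\Psi(Y)$ be the resulting formula for $\Phi_v^t$, with a table $Y$ in place of $B^t$.

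**Step 2: Probe the current pass.** A *probe* picks a uniformly random child $j$, draws a fresh copy of $X_j^t$, and forms
$$Y(s)=\sum_{C\in\mathcal S(s)}\hat\mu_s(C)\,\big(\rho[C]+X_j^t(C_j)-\rho_j(C_j)\big)$$
for all grid states with $\mathcal S(s)$ nonempty. Condition on Step 1. A probe has mean $y(s)=\sum_C\hat\mu_s(C)u^t[C]$, and $\|Y-y\|=O(1)$ by (4) and (ii).

For $0\le i\le I$, let $Z_i$ be $\Psi$ applied to the average of $2^i$ fresh probes. Each entry of $\Psi$ is 1-Lipschitz, in the maximum norm, in $b^{O(1)}$ entries of its argument. So (i) and (ii) give
$$\|Z_i-\Psi(y)\|=O\big(\sqrt{\kappa/2^i}\big).\tag{6}$$

**Step 3: Reduce the bias cheaply.** Draw independent bits $\xi_i$ with $\Pr[\xi_i=1]=2^{-i}$, and set
$$Z=Z_0+\sum_{i=1}^I2^i\xi_i\,(Z_i-Z_{i-1}).$$
Only the probes needed for $Z_0$ and for the terms with $\xi_i=1$ are made. Their expected number is $O(I)$. We have $\mathbb EZ=\mathbb EZ_I$. By (6), the $i$-th term has norm $2^{i/2}\|Z_i-Z_{i-1}\|=O(\sqrt\kappa)$. Thus $\|Z-\Psi(y)\|=O(I\sqrt\kappa)$.

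These bounds hold for every outcome of Step 1, so they also hold without the conditioning. It remains to compare $\Psi(y)$ with $\Phi_v^t$.

Let $\Gamma(s)$ be the largest error among the Step 1 averages used for state $s$. By (i) and (ii), $\|\Gamma\|\le b^{O(1)}/\sqrt m$. Changing the exponents of an exponential-weights distribution by at most $x$ changes it by at most $2x$ in $\ell_1$. The children's tables $u^{t'}[C]$ vary by at most $\omega\le1$ over straight cuts. Hence
$$|\Psi(y)(s)-\Phi_v^t(s)|\le(1+2\zeta P)\,\Gamma(s)+1/m .$$
Together with (6), this gives $|\mathbb EZ-\Phi_v^t|\le b^{O(1)}/\sqrt m$. The exponent does not depend on $m$, so we can choose $m$ to make this at most $\eta$. We also get $\|Z-\mathbb EZ\|=O(I\sqrt\kappa)$.

**Step 4: Average.** Let $X_v^t$ be the average of $O(I^2\kappa^2)$ independent copies of $Z$. By (i), it has the required properties.

We now bound the length of the summary. Each edit or split point takes a fixed field of $f=O(\log(NK))$ bits, so the length depends only on the coins. Let $c(h,t)$ bound its expectation at height $h$ for passes up to $t$. Then $c(h,0)=0$, $c(0,t)\le f$, and
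$$c(h,t)\le c_1\,c(h-1,t)+c_2\,\big(c(h-1,t-1)+f\big),$$
where $c_1=O(\log^5b)$ and $c_2=b^{O(1)}$. Induction gives $c(h,t)\le(c_1+2)^hc_2^tf$. Since $P=b^{32}$,
$$c(H,P)\le f\cdot\exp\!\big(O(b^{33}\log\log b)\big).$$
For fixed $\varepsilon$ and large $D$, the minimality of $b$ gives $b^{33}=O(\log D/\log\log D)$.

At the root, average $b^7$ copies of $X^t(0,|V|)$ for each $t$, and then average over $t$. By Chebyshev's inequality, the result is within $b^{-3}$ of $\bar u$, except with probability $1/20$. Multiply by the root's weight, $b^H\le bD$. By Lemma 4, the error in estimating $d(Q,V)$ is $O((D+d(Q,V))/b^2)$. Finally, abandon the summary if its length exceeds 20 times its expectation, which has probability at most $1/20$.

The decoder processes at most one copy per bit of the summary. Each copy involves $O(|V|^2+1)$ states and $b^{O(b)}\le N^{O(1)}$ cuts per state, with rationals of polynomial length. On a malformed or abandoned summary it outputs 0.

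Write $\Lambda(D)=D^{\log\log\log D/\log\log D}$, with $D$ replaced by 100 if it is smaller. We have proved the following.

**Lemma 5.** *Fix $0<\varepsilon<1$, and let $d(Q,R)\le D\le N$. Using public coins, $Q$ has a summary of $S=\Lambda(D)^{O(1)}\log(NK)$ bits such that, for each $V$, a decoder knowing $R$ and $V$ estimates $d(Q,V)$ within $\varepsilon(D+d(Q,V))$ with probability at least $9/10$. Decoding takes time polynomial in $N$, $|V|$, and $S$.*

## 5 A Defense That Remembers

Lemma 5 is not yet a defense. It needs a reference about as close to $Q$ as the guess is, and an adaptive Bob may find guesses on which a given summary fails. Alice solves the first problem by taking her references from Bob's own guesses. She solves the second by letting all possible summaries vote.

If $|V|\ge2N/\varepsilon$, Alice replies $|V|$. This is accurate and does not depend on $Q$, so we consider only shorter guesses.

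Apply Lemma 5 with accuracy $\varepsilon/3$. There are $2^{O(N\log K)}$ relevant triples $(Q,R,V)$. By Hoeffding's inequality and a union bound, as in [18], each radius $D$ has a list $\Omega_D$ of $O(N\log K)$ coin sequences such that every triple is decoded accurately by at least $4/5$ of the list. Fix these lists in advance. They do not depend on $Q$, and random lists work with high probability.

Alice maintains a pair $(R,D)$ with $d(Q,R)\le D$. She starts from a public reference if there is one, and otherwise from the empty string with $D=N$. For each coin sequence in $\Omega_D$, she keeps a weight on each of the $2^S$ possible summaries, initially 1. She handles a guess $V$, at true distance $d=d(Q,V)$, as follows.

1. Consider choosing a uniform coin sequence, choosing a summary in proportion to its weight, and decoding it against $V$. Compute the least median, $g$, of the result. If $D=0$, take $g=d(R,V)$.
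2. If $|g-d|\le\varepsilon d$, reply $g$ and change nothing.
3. Otherwise, make a *correction* by replying $d$, and update the state.
   - If $d\le D/2$, replace $(R,D)$ by $(V,d)$ and reset the weights.
   - If $d>D/2$, halve the weight of each summary whose estimate is at least $g$ (when $g>d$) or at most $g$ (when $g<d$).

Every reply is accurate. To count the corrections, consider a period in which $(R,D)$ is unchanged. For each coin sequence, take the natural logarithm of the ratio of the total weight to the weight of $Q$'s true summary. Let the *potential* be the average of these logarithms. It starts at $S\ln2$ and is never negative.

Because $g$ is a median, a halving step affects on average at least half of the normalized weight. So it lowers the average logarithm of the total weight by at least $1/4$.

Since $D<2d$, an accurate decoding has error at most $(\varepsilon/3)(D+d)\le\varepsilon d$, and its summary is not halved. So the true summary is halved for at most $1/5$ of the coin sequences. The potential therefore falls by at least $1/4-(\ln2)/5>1/10$.

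Thus each period contains at most $7S$ halving steps. The radius at least halves between periods. For the initial radius $D$, the total number of corrections is at most
$$M=(7S+1)(\log(D+1)+2)=\Lambda(D)^{O(1)}\log(NK),$$
however many guesses Bob makes.

Now fix Bob's coins. The entire interaction is determined by the times and values of the corrections, since Alice's state and all her other replies can be computed from them. A corrected value lies within $N$ of $|V|$. Hence, as $Q$ varies, there are at most $(1+T(2N+1))^M$ transcripts, and Bob can output at most this many different strings. Averaging over his coins gives our second result.

**Theorem 2.** *Fix $0<\varepsilon<1$. Suppose $Q$ has length at most $N$ over $K$ colors and lies within distance $D\le N$ of a public reference. (The empty reference with $D=N$ always qualifies.) There is a deterministic, stateful strategy, using fixed public lists independent of $Q$, that answers every guess $V$ within a factor $1\pm\varepsilon$ of $d(Q,V)$. For every $T$, it leaks at most*
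$$\Lambda(D)^{O(1)}\,\log(NK)\,\log(NT)$$
*bits in $T$ adaptive queries. Apart from reading the guess, it takes time $(NK)^{\Lambda(D)^{O(1)}}$ per query. The implied constants depend only on $\varepsilon$.*

For a fixed alphabet and $D=N$, these are the bounds stated in the introduction. In the reference-based setting of [10], a string with $D$ mutations can carry about $D\log(N/D)$ bits, while the leakage depends on $D$ only through a factor $D^{o(1)}$.

## 6 Discussion and Future Directions

Goodrich's suggestion that a defense should consider the whole series of comparisons is correct in principle. With memory and any fixed relative error, Alice can answer every query and reveal very little. Under the LPN assumption, however, she cannot achieve this in polynomial time at small constant error. This limitation applies to any efficient database scheme that reports such scores for individual records.

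The attack uses an artificial population that Alice does not know. It rules out efficient defenses that work against all prior knowledge, but it leaves room for defenses tailored to real genomes. Its constant $\tau$ is also tiny, and we do not know whether an efficient defense exists at a coarse accuracy, such as a factor of 3.

The defense limits the total leakage, but it does not promise to hide any particular mutation. Its constants are too large to say anything about strings as short as mtDNA. Finally, the two time bounds differ by a factor of $\log\log\log N$ in the exponent of $N$, and it would be interesting to close this gap.

## References

1. S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *STOC*, 2008.
2. A. Abboud and A. Rubinstein. Fast and deterministic constant factor approximation algorithms for LCS imply new circuit lower bounds. *ITCS*, 2018.
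3. A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*, 2010.
4. S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *J. ACM*, 1998.
5. A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.
6. L. Chen, S. Goldwasser, K. Lyu, G. Rothblum, and A. Rubinstein. Fine-grained complexity meets IP = PSPACE. *SODA*, 2019.
7. L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.
8. C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.
9. V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *COLT*, 2014.
10. M. T. Goodrich. Learning character strings via Mastermind queries, with a case study involving mtDNA. arXiv:0904.4458, 2009.
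11. M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
12. M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
13. Z. Hu, X. Li, D. P. Woodruff, H. Zhang, and S. Zhang. Recovery from non-decomposable distance oracles. *ITCS*, 2023.
14. F. Kerschbaum, M. Beck, and D. Schönfeld. Inference control for privacy-preserving genome matching. arXiv:1405.0205, 2014.
15. N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
16. C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
17. X. Mao and A. Rubinstein. Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. arXiv:2603.29702, 2026.
18. I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.
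19. OpenAI. An almost-linear approximation scheme for edit distance. Preprint, github.com/openai/math, 2026.
20. A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
21. C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
22. J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.
23. T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
24. G. Tardos. Optimal probabilistic fingerprint codes. *STOC*, 2003.
25. Near-optimal non-adaptive recovery for edit distance and dynamic time warping. arXiv:2612.19393, 2026.
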